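\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\He}{\mathrm{He}}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\title{Dead Directions under Adam:\\ The Rate Modifier in Closed Form}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
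\maketitle

\begin{abstract}
Gradient flow travels along a dead direction of KL order $k$ at speed $t^{2k-1}$, where $t$ is the distance to the singular set. The corresponding law for standard Adam, off the coordinate axes, was left open by \citet{Shirodkar26}. We derive it for smooth regression models with Gaussian noise. The exponent changes: Adam's averaged update moves at speed $\kappa t^k$. The reduction holds for any number of dead directions, and $\kappa$ is explicit. It vanishes for rotation-equivariant optimisers, and for Adam it can take either sign. On smooth fibres we carry the law to the actual iterates, with $\beta_1,\beta_2,\epsilon$ fixed. Where the new term attracts, Adam's distance to the singular set is of the order of the square of SGD's under the same schedule, and $n$ samples give excess loss $O(1/n)$ for every $k$. Where it repels, Adam almost surely does not converge to the true parameter. For even $k$ the outcome switches at the step-size exponent $(k+1)/(2k)$. Two three-parameter models with the same convex loss and the same Fisher metric realise the two outcomes, for every admissible $\beta_1,\beta_2,\epsilon$ and every batch size.
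\end{abstract}

\part{Foundations}

\section{Introduction}

In an overparameterised model the last stage of training is slow. The directions that the data constrain well are fitted first. What remains is a nearly flat valley leading to the set $\Sigma$ of parameters that reproduce the truth. \citet{Shirodkar26} calls the direction of such a valley \emph{dead}. At distance $t$ from $\Sigma$ the KL divergence has size $t^{2k}$ and the Fisher form has size $t^{2(k-1)}$, where the integer $k\ge2$ is the KL order. To turn these facts about the landscape into facts about a training run, one needs the speed at which the optimiser descends the valley. For gradient flow the speed is the slope, $t^{2k-1}$.

That paper asks for the corresponding closed form under standard Adam, when the dead direction is rotated away from the coordinate axes. It identifies this gap as a direct limit on the reach of its programme. The natural guess is that only a constant changes. With noisy labels every gradient coordinate has variance of order one, so Adam's denominators hover near positive constants, and Adam looks like gradient descent in another metric.

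The guess is wrong. The slope is small for two separate reasons: the residual has size $t^k$, and the coordinate scores cancel along the dead direction, which costs a further $t^{k-1}$. Adam divides each gradient coordinate by a running average that contains that same gradient. Each coordinate therefore gives slightly less weight to the inputs on which it is large. The reweighted scores no longer cancel, the second factor disappears, and the speed becomes $\kappa t^k$. This term dominates the gradient near $\Sigma$, and nothing forces it to point downhill.

\paragraph{The rate modifier.} Theorem~\ref{thm:modifier} gives the leading motion in the Fisher kernel at any singularity of finite order, for a class of optimisers that contains Adam. Theorem~\ref{thm:adam} evaluates it for Adam. To first order in $1-\beta_2$, the coefficient $\kappa$ is a weighted correlation between the cubed scores and the leading residual.

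\paragraph{Acceleration.} Write $T$ for the sum of the step sizes. Where the modifier attracts, Adam is at distance $T^{-1/(k-1)}$ from $\Sigma$, while SGD is at distance $T^{-1/(2k-2)}$. The dead Fisher eigenvalue decays as $T^{-2}$ in place of $T^{-1}$. A suitable schedule reaches excess loss $O(1/n)$ in one pass (Theorem~\ref{thm:fast}, Corollary~\ref{cor:fisher}).

\paragraph{Inconsistency.} Where the modifier repels, the true parameter is almost surely not Adam's limit. For even $k$ it attracts on one side and repels on the other, and the same failure occurs for step sizes $n^{-\alpha}$ with $1/2<\alpha\le(k+1)/(2k)$ (Theorem~\ref{thm:fail}). This happens in a well-specified model whose gradient noise at the truth is exactly symmetric.

\paragraph{Reading guide.} Part~II treats the averaged update and Part~III the iterates. A reader who wants to see the effect first can start from Corollary~\ref{cor:twins}.

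\paragraph{Notation and conventions.} We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for Euclidean norms and products, and $\|\cdot\|$, $\|\cdot\|_4$ for the $L^2$ and $L^4$ norms over the input. Positive constants $c,C$ may change from line to line, and $A\asymp B$ means $cB\le A\le CB$.

\section{Background: singular minima and adaptive steps}

\paragraph{Singular learning theory.} Bayesian prediction in an analytic model has excess loss of order $1/n$ however degenerate the minimum is \citep{Watanabe09}. Gradient methods slow down near the same points \citep{Amari06}. \citet{Shirodkar26} measures the degeneracy through the decay of the Fisher form. That paper's trajectory statements concern gauge-equivariant optimisers and assume that the trajectory follows the dead direction.

\paragraph{Adam near degenerate minima.} The closest result is due to \citet{Bai26}, who prove local linear convergence of Adam on a one-dimensional monomial, with exact gradients and $\epsilon=0$. There the second moment decays to zero. Here noise keeps it of order one, and the effect comes from the interaction of several coordinates. \citet{Li25} and \citet{Zhang26} follow Adam along a manifold of minimisers, with $1-\beta_2$ tending to zero with the step size. We hold $\beta_2$ fixed and study degenerate directions transverse to the minimisers.

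\paragraph{Adam's averaged update.} Adam \citep{Kingma15} can fail on convex problems \citep{Reddi18,Heilman26}. \citet{Zhou19} trace the failure to the correlation between a gradient and its own denominator. \citet{Dereich24} introduce the averaged vector field that we use. For a class of quadratic problems, \citet{Dereich25} show that Adam converges to the minimiser exactly when the data are symmetric. In these failures the averaged update is already wrong at the minimiser. In ours it vanishes there, and the failure comes from the degeneracy.

\paragraph{Stochastic approximation.} We remove Adam's memory with a Poisson equation, following \citet{Benveniste90}. Convergence of a scalar recursion to a one-sided equilibrium was studied by \citet{Pemantle91}. The threshold $(k+1)/(2k)$ for scalar recursions with drift $|t|^k$ is due to \citet{Karatapanis18}. What is new here is that Adam has a drift of this degree, together with the noise needed to trigger the threshold.

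\section{Setup and notation}

\paragraph{The model.} Samples are independent, with $y=f(x,\theta^*)+\xi$ and $\xi$ a standard Gaussian vector independent of $x$. The map $f$ is smooth in $\theta\in\R^d$. The supremum of each of its $\theta$-derivatives over the unit ball about $\theta^*$ has all moments. We translate so that $\theta^*=0$. The residual, the excess loss and the stochastic gradient are
\[
r_\theta=f(\cdot,\theta)-f(\cdot,0),\qquad K(\theta)=\tfrac12\|r_\theta\|^2,\qquad
g(\theta;x,\xi)=Df(x,\theta)^\top\bigl(r_\theta(x)-\xi\bigr).
\]
Thus $K$ is the KL divergence and $\Sigma=\{K=0\}$. We call $h_i=\partial_if(\cdot,0)$ the \emph{scores} and put $Ju=\sum_iu_ih_i$. The Fisher matrix at the truth is $F=J^*J$, with kernel $N=\ker J$. Another noise variance amounts to rescaling $f$ and Adam's $\epsilon$. A minibatch is one sample with stacked outputs.

\paragraph{The optimiser.} With $g_{n+1}=g(\theta_n;x_{n+1},\xi_{n+1})$ and $m_0=v_0=0$, Adam sets, coordinate by coordinate,
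\[
m_{n+1}=\beta_1m_n+(1-\beta_1)g_{n+1},\quad
v_{n+1}=\beta_2v_n+(1-\beta_2)g_{n+1}^2,\quad
\theta_{n+1}=\theta_n-\frac{\eta_n\hat m_{n+1}}{\sqrt{\hat v_{n+1}}+\epsilon},
\]
where $\hat m_n=m_n/(1-\beta_1^n)$ and $\hat v_n=v_n/(1-\beta_2^n)$. The hyperparameters are \emph{admissible} if $0\le\beta_1<\sqrt{\beta_2}<1$ and $\epsilon>0$. We always assume this. Put $T_n=\sum_{j<n}\eta_j$.

The proofs use only a few properties of this rule. For $\beta\in(0,1)$, a \emph{history} is a sequence $G=(G_0,G_1,\dots)$ in $\R^d$ with $|G|_\beta^2=(1-\beta)\sum_j\beta^j|G_j|^2<\infty$.

\begin{definition}[Odd filter]
An \emph{odd filter} is an odd map $U$ from histories to $\R^d$ whose derivative is bounded and Lipschitz. Its iteration is
\[
\theta_{n+1}=\theta_n-\eta_n\bigl(U(G^{n+1})+O(\beta^{n/2})\bigr),\qquad G^n=(g_n,\dots,g_1,0,\dots),
\]
where the adapted error term leaves room for bias correction. Let $G(\theta)$ be a history of independent gradients $g(\theta;x_j,\xi_j)$. The \emph{mean field} and the \emph{response operator} are
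\[
V(\theta)=\E\,U(G(\theta)),\qquad
\Psi r=\E\,DU(G(0))\bigl[(Df(x_j,0)^\top r(x_j))_{j\ge0}\bigr]\quad(r\in L^4).
\]
\end{definition}

SGD is the filter $U(G)=G_0$, with $V=\nabla K$ and $\Psi=J^*$. Momentum SGD and Adam are odd filters. So is Muon, when finitely many Newton--Schulz steps are applied to $m/\sqrt{|m|^2+\epsilon^2}$. We use two hypotheses, which Theorem~\ref{thm:adam} addresses for Adam.
\begin{itemize}
\item[(H1)] For every $p$, the field $V$ is $C^p$ on some neighbourhood of $0$.
\item[(H2)] The matrix $M=\Psi J$ has $\rank F$ eigenvalues with positive real part, counted with multiplicity.
\end{itemize}
Hypothesis (H2) says that the optimiser is stable in the directions that are not dead. Since $M$ vanishes on $N$, it gives $\R^d=N\oplus\ran M$. Let $\Pi$ be the projection onto $N$ along $\ran M$.

\paragraph{The valley.} The set $\Gamma=\{\theta:J^*r_\theta=0\}$ consists of the parameters whose residual is orthogonal to all scores. By the implicit function theorem it is, near $0$, a smooth manifold tangent to $N$. It contains $\Sigma$.

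\begin{definition}[Order and leading residual]
Parametrise $\Gamma$ by $\gamma(t)=t+O(|t|^2)$, $t\in N$. The singularity has \emph{order} $k$ if
\[
r_{\gamma(t)}=a(t)+O(|t|^{k+1}),
\]
where $a:N\to L^2$ is a non-zero homogeneous polynomial of degree $k$.
\end{definition}

Necessarily $k\ge2$ and $J^*a=0$. The expansion also holds in $L^4$, because a Taylor coefficient that vanishes in $L^2$ vanishes almost surely. An analytic model has a finite order unless $\Gamma=\Sigma$ near $0$. Under the hypotheses of the Fisher rate theorem of \citet{Shirodkar26}, $k$ is the KL order of the dead direction. We assume a finite order throughout.

\part{The rate modifier}

\paragraph{Reach.} Sections~\ref{sec:reduced} and~\ref{sec:adam} allow any number of dead directions and any shape of $\Sigma$. Section~\ref{sec:fibre} specialises to smooth fibres.

\section{The reduced field}\label{sec:reduced}

We first identify the linear part of the mean field.

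\begin{lemma}[Linear response]\label{lem:response}
For every odd filter, $V(\theta)=\Psi r_\theta+O(|\theta|\,\|r_\theta\|_4)$. In particular $V$ vanishes on $\Sigma$ near $0$, and $DV(0)=M$.
\end{lemma}

\begin{proof}
Split $G(\theta)=G^\circ+B$, with $G^\circ_j=-Df(x_j,\theta)^\top\xi_j$ and $B_j=Df(x_j,\theta)^\top r_\theta(x_j)$. The law of $G^\circ$ is symmetric and $U$ is odd, so $\E U(G^\circ)=0$. Hence $V(\theta)=\int_0^1\E\,DU(G^\circ+bB)[B]\,db$. In mean square, $|G^\circ+bB-G(0)|_\beta=O(|\theta|)$ and $|B|_\beta=O(\|r_\theta\|_4)$. As $DU$ is Lipschitz, moving its base point to $G(0)$ costs $O(|\theta|\|r_\theta\|_4)$. Replacing $Df(x_j,\theta)$ by $Df(x_j,0)$ in $B$ costs the same.
\end{proof}

We now apply the classical reduction to a centre manifold and its stable foliation (\citealp{Fenichel79}; \citealp[Chapter~5]{Shilnikov98}). For a field that satisfies (H1), vanishes at $0$ and has linear part $M$ as in (H2), it provides local coordinates $(t,z)\in N\times\ran M$ of any prescribed finite smoothness, tangent to $(\Pi,I-\Pi)$, in which
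\begin{equation}\label{eq:normal}
V=\bigl(q(t),\,A(t,z)z\bigr),\qquad A\text{ continuous},\quad A(0,0)=M|_{\ran M}.
\end{equation}
Under the flow $\dot\theta=-V(\theta)$ the coordinate $z$ decays exponentially, and the dead coordinates obey $\dot t=-q(t)$. We call $q$ the \emph{reduced field}.

\begin{theorem}[Rate modifier]\label{thm:modifier}
Let an odd filter satisfy (H1) and (H2) at a singularity of order $k$.
\begin{enumerate}
\item[(a)] The reduced field is $q(t)=Q(t)+O(|t|^{k+1})$, where
\[
Q(t)=\Pi\,\Psi\,a(t)
\]
is homogeneous of degree $k$.
\item[(b)] For SGD, $Q=0$ and $q(t)=\nabla\tfrac12\|a(t)\|^2+O(|t|^{2k})$, with leading term of degree $2k-1$.
\item[(c)] If $U$ commutes with the orthogonal group of $\R^d$, then $Q=0$.
\end{enumerate}
\end{theorem}

\paragraph{Three readings of the modifier.} \emph{As a rate.} When $Q\ne0$, the optimiser moves at a speed comparable to the residual itself. \emph{As an estimating equation.} To leading order the optimiser solves $\Psi r_\theta=0$, where least squares solves $J^*r_\theta=0$. The rows of $\Psi$ act as instruments, and $Q$ is the leading term of their moment condition in directions that are not identified to first order, in the sense of \citet{Sargan83}. \emph{As a symmetry statement.} By (c), only an optimiser that breaks rotation invariance can see this term.

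\begin{proof}
Write each $\theta$ near $0$ as $\gamma+y$, with $\gamma\in\Gamma$ and $y\in\ran M$. Then $r_\theta=r_\gamma+Jy+O(|\theta||y|)$ in $L^4$, and Lemma~\ref{lem:response} gives
\begin{equation}\label{eq:split}
V(\theta)=My+\Psi r_\gamma+O\bigl(|\theta|(|y|+\|r_\gamma\|_4)\bigr).
\end{equation}
Let $\theta$ lie on the centre manifold $\{z=0\}$. The field is tangent to this manifold, whose tangent space at $0$ is $N$. So $(I-\Pi)V=O(|\theta||V|)$. Apply $I-\Pi$ to \eqref{eq:split} and invert $M$ on its range. After absorbing the small terms,
\begin{equation}\label{eq:centre}
|y|+|V(\theta)|+\|r_\theta\|\le C\|r_\gamma\|_4\qquad\text{on }\{z=0\}.
\end{equation}
Now apply $\Pi$ to \eqref{eq:split}, which removes $My$. Since $q=(\Pi+O(|t|))V$ and $\gamma=t+O(|t|^2)$, we obtain (a).

For SGD, $\Psi r_\gamma=J^*r_\gamma=0$, so the same step gives $y=O(|t|^{k+1})$. The restriction of $K$ to $\{z=0\}$ is therefore $\frac12\|a(t)\|^2+O(|t|^{2k+1})$. As $\nabla K$ is tangent to $\{z=0\}$, the field $q$ is the gradient of this restriction in the induced metric, which is $I+O(|t|)$. This proves (b).

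If $U$ commutes with reflections, then $U(G)$ lies in the span of the entries of $G$. Almost surely $Df(x,0)^\top$ has range in $N^\perp$, so $\Psi$ has range in $N^\perp$. By (H2), $\ran M=N^\perp$. Hence $\Pi\Psi=0$, which proves (c).
\end{proof}

\begin{corollary}[Even orders are not attractors]\label{cor:index}
If $k$ is even and $Q(t)\ne0$ for all $t\ne0$, then $\theta^*$ is not asymptotically stable for $\dot\theta=-V(\theta)$. It is asymptotically stable for gradient flow.
\end{corollary}

\begin{proof}
On a small sphere in $N$, the map $q/|q|$ is homotopic to the even map $Q/|Q|$, so its degree is even. Asymptotic stability of $\dot t=-q(t)$ would force degree one \citep[\S52]{Krasnoselskii84}. On the other hand $a(t)\ne0$ for $t\ne0$, so by (b) the reduced field of gradient flow satisfies $\langle t,q(t)\rangle\ge c|t|^{2k}$.
\end{proof}

\section{The closed form for Adam}\label{sec:adam}

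We ask that no parameter be dead on its own.
\begin{itemize}
\item[(H0)] Each score $h_i$ is almost surely non-zero.
\end{itemize}
This is the rotated case: $N$ contains no coordinate axis. For a standard normal $Z$ independent of the samples, and $\varrho\ge0$, put
\[
c_{ij}=(1-\beta_2)\sum_{l\ne j}\beta_2^l\langle h_i(x_l),\xi_l\rangle^2,\qquad
R_{ij}=\sqrt{c_{ij}+(1-\beta_2)\beta_2^j\varrho^2Z^2},
\]
\begin{equation}\label{eq:weights}
w_i(\varrho)=(1-\beta_1)\sum_{j\ge0}\beta_1^j\;\E\,\frac{\epsilon+c_{ij}/R_{ij}}{(R_{ij}+\epsilon)^2}.
\end{equation}
Each $w_i$ is positive, at most $1/\epsilon$, and strictly decreasing. Let $D_i=\sqrt{F_{ii}}+\epsilon$ and $\mathsf D=\diag(D_i)$.

\begin{theorem}[Closed form for Adam]\label{thm:adam}
Under (H0), Adam is an odd filter with $\beta=\beta_2$ and satisfies (H1). Its response operator is
\begin{equation}\label{eq:psi}
(\Psi r)_i=\E\bigl[w_i(|h_i|)\,\langle h_i,r\rangle\bigr].
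\end{equation}
Fix $\beta_1$ and $\epsilon$. Then (H2) holds for all $\beta_2$ close to $1$, and as $\beta_2\to1$,
\begin{equation}\label{eq:Qadam}
Q(t)=-\frac32(1-\beta_2)\;\Pi_0\!\left(\frac{\E\bigl[|h_i|^2\langle h_i,a(t)\rangle\bigr]}{\sqrt{F_{ii}}\,D_i^2}\right)_{i\le d}+o(1-\beta_2)\,|t|^k,
\end{equation}
where $\Pi_0$ is the $\mathsf D$-orthogonal projection onto $N$.
\end{theorem}

\begin{proof}
\emph{Step 1 (the filter).} Adam acts on each coordinate separately, so consider a scalar history $G$. Put $\mu(G)=(1-\beta_1)\sum_j\beta_1^jG_j$. Since $\beta_1^2<\beta_2$, Cauchy--Schwarz gives $|\mu(G)|\le C|G|_\beta$. The uncorrected update is $U(G)=\mu(G)/(|G|_\beta+\epsilon)$. The $p$th derivative of the norm is $O(|G|_\beta^{1-p})$, so off the origin
\[
|U|+|DU|\le C,\qquad |D^pU|\le C_p\bigl(1+|G|_\beta^{2-p}\bigr)\quad(p\ge2).
\]
The derivative $DU$ extends continuously to the origin, and is therefore Lipschitz. Bias correction multiplies $U$ by $1+O(\beta_1^n+\beta_2^n)$, which is $1+O(\beta_2^{n/2})$.

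\emph{Step 2 (smoothness).} Fix $p$. By (H0) each coordinate of $g(0)$ is almost surely non-zero. So there are $c>0$ and a neighbourhood of $0$ on which that coordinate of $g(\theta)$ lies in $[-c,c]$ with probability at most $\beta_2^p$. By independence, its history satisfies
\[
\Prob\bigl(|G(\theta)|_\beta^2\le(1-\beta_2)\beta_2^jc^2\bigr)\le\beta_2^{pj}\qquad(j\ge0).
\]
Hence $\E|G(\theta)|_\beta^{-p}$ is bounded there. Replace $|G|_\beta$ by $(|G|_\beta^2+b^2)^{1/2}$ in $U$. The new filter is smooth and obeys the bounds of Step~1 uniformly in $b$. By H\"older's inequality its mean field is bounded in $C^p$ uniformly in $b$, and it converges uniformly to $V$ as $b\to0$. So $V$ is $C^{p-1}$ near $0$.

\emph{Step 3 (the weights).} With $R=|G|_\beta$,
\[
\frac{\partial U}{\partial G_j}=\frac{(1-\beta_1)\beta_1^j}{R+\epsilon}-\frac{\mu(G)\,(1-\beta_2)\beta_2^jG_j}{R(R+\epsilon)^2}.
\]
At $\theta=0$ the entries of $G$ are independent and symmetric. Averaging over the signs of the entries other than $G_j$ replaces $\mu(G)$ by $(1-\beta_1)\beta_1^jG_j$. Given $x_j$, the entry $G_j$ has the law of $|h_i(x_j)|Z$, and $(1-\beta_2)\beta_2^jG_j^2=R^2-c_{ij}$. The conditional mean of the display is thus the $j$th term of \eqref{eq:weights} at $\varrho=|h_i(x_j)|$. Summing over $j$ gives \eqref{eq:psi}.

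\emph{Step 4 (expansion).} Put $\delta=1-\beta_2$, $\varphi(c)=1/(\sqrt c+\epsilon)$ and $b=\delta\beta_2^j\varrho^2Z^2$. The fraction in \eqref{eq:weights} equals $\varphi(c_{ij}+b)+2b\varphi'(c_{ij}+b)$. On the event $c_{ij}\ge F_{ii}/2$ this is $\varphi(c_{ij})+3b\varphi'(c_{ij})+O(b^2)$. Uniformly in $j$, the variable $c_{ij}$ has mean $F_{ii}+O(\delta)$ and centred fourth moment $O(\delta^2)$. The complementary event therefore has probability $O(\delta^2)$, and the fraction is bounded on it. Consequently
\[
w_i(\varrho)=w_i(0)-\frac{3\delta\varrho^2}{2\sqrt{F_{ii}}\,D_i^2}+o(\delta)(1+\varrho^4),\qquad w_i(0)\to\frac1{D_i}.
\]
So $M\to\mathsf D^{-1}F$, a matrix with $\rank F$ positive eigenvalues. This gives (H2) and $\Pi\to\Pi_0$. The constant $w_i(0)$ contributes nothing to $\Psi a$, because $J^*a=0$. Formula \eqref{eq:Qadam} follows.
\end{proof}

\section{Smooth fibres}\label{sec:fibre}

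The trajectory results allow gauge directions, under the following hypothesis.
\begin{itemize}
\item[(H3)] Near $0$, the set $\Sigma$ is a smooth manifold, and $\|r_\gamma\|\le C\dist(\gamma,\Sigma)^k$ for $\gamma\in\Gamma$.
\end{itemize}
It holds automatically when $\theta^*$ is isolated in $\Sigma$. Choose a splitting $N=E\oplus T_0\Sigma$.

\begin{lemma}[Normal form on a fibre]\label{lem:fibre}
Under (H1)--(H3) the coordinates \eqref{eq:normal} can be chosen with $t=(s,\tau)\in E\times T_0\Sigma$, so that $\Sigma=\{s=0,z=0\}$, the polynomial $Q$ depends only on $s$, and
\[
q(t)=Q(s)+O(|s|^k|t|),\qquad \|r_\theta\|+\dist(\theta,\Gamma)\le C(|s|^k+|z|).
\]
For SGD the expansion of $q$ holds with $2k-1$ in place of $k$ and $\nabla\frac12\|a\|^2$ in place of $Q$.
\end{lemma}

\begin{proof}
The field vanishes on $\Sigma$, so $\Sigma\subset\{z=0\}$. Straighten $\Sigma$ by a change of $t$ tangent to the identity. By Taylor's formula the bound in (H3) also holds in $L^4$. On $\{z=0\}$, estimate \eqref{eq:centre} then gives $\dist(\gamma,\Sigma)\asymp|s|$, and bounds $|y|$, $|q|$ and $\|r_\theta\|$ by $C|s|^k$. A general point is within $C|z|$ of $(t,0)$, which proves the last inequality. The $s$-derivatives of $q$ of order below $k$ vanish on $\{s=0\}$, so Taylor's formula and Theorem~\ref{thm:modifier}(a) give the expansion. For SGD, $q$ is the gradient of a function bounded by $C|s|^{2k}$, so $|q|\le C|s|^{2k-1}$. The same argument applies with Theorem~\ref{thm:modifier}(b).
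\end{proof}

Write $Q^\perp$ and $q^\perp$ for the $E$-components. When $E=\R u$ is a single dead direction, identify $s$ with its coefficient, so that $Q^\perp(s)=\kappa s^k$. Take $u$ to be $\mathsf D$-orthogonal to $T_0\Sigma$. Then \eqref{eq:Qadam} reads
\begin{equation}\label{eq:kappa}
\boxed{\;\kappa=-\frac{3(1-\beta_2)}{2\,u^\top\mathsf Du}\sum_{i=1}^d\frac{u_i\,\E\bigl[|h_i|^2\langle h_i,a(u)\rangle\bigr]}{\sqrt{F_{ii}}\,(\sqrt{F_{ii}}+\epsilon)}+o(1-\beta_2).\;}
\end{equation}

\begin{remark}[Genericity]
Let $\dim N=1$, and suppose the cubic form $e\mapsto\E[|Je|^2\langle Je,a(u)\rangle]$ is not identically zero. Then the sum in \eqref{eq:kappa} is non-zero for almost every choice of linear coordinates on $\R^d$. Indeed, its first term is non-zero for almost every basis. Scaling the first basis vector by $b>0$ multiplies that term by the strictly increasing factor $bD_1/(b\sqrt{F_{11}}+\epsilon)$ and leaves the others unchanged. Fubini's theorem gives the claim.
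\end{remark}

\part{Trajectories}

\paragraph{Reach.} Sections~\ref{sec:avg}--\ref{sec:fail} concern the actual iterates of an odd filter satisfying (H1)--(H3). The hyperparameters stay fixed and no continuous-time limit is taken.

\section{From the iterates to the reduced field}\label{sec:avg}

After shrinking its domain, extend the chart $(s,\tau,z)$ to a diffeomorphism $\Xi$ of $\R^d$ with bounded first and second derivatives. Fix a small closed ball $\cB$ about $0$ on which \eqref{eq:normal} holds, and let $\pi$ be the nearest-point projection onto $\cB$. The \emph{localised} iteration evaluates its gradients at $\pi\theta_n$. It agrees with the true one while $\theta_n\in\cB$. Let $\cF_n$ be the natural filtration, and put
\[
H_n=1+|G^n|_\beta,\qquad \omega_n=\eta_n^2+(\eta_n-\eta_{n+1})+\eta_n\beta^{n/2}.
\]
For the localised iteration, Minkowski's inequality gives
\begin{equation}\label{eq:moments}
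\E[H_n^p\mid\cF_l]^{1/p}\le C_p+\beta^{(n-l)/2}H_l\qquad(n\ge l,\ p\ge2).
\end{equation}

\begin{lemma}[Averaging]\label{lem:avg}
Let the steps be non-increasing and at most $1$. For the localised iteration there are adapted points $\tilde\theta_n$ and martingale differences $\zeta_{n+1}$ with
\[
|\tilde\theta_n-\theta_n|\le C\eta_nH_n,\qquad |\tilde\theta_{n+1}-\tilde\theta_n|\le C\eta_nH_{n+1},\qquad |\zeta_{n+1}|\le CH_{n+1}.
\]
Whenever $\tilde\theta_n\in\cB$, the coordinates $(t_n,z_n)=\Xi(\tilde\theta_n)$ satisfy
\begin{equation}\label{eq:rec}
(t_{n+1},z_{n+1})=(t_n,z_n)-\eta_n\bigl(q(t_n),A(t_n,z_n)z_n\bigr)-\eta_nD\Xi(\tilde\theta_n)\zeta_{n+1}+e_{n+1},
\end{equation}
with $|e_{n+1}|\le C\omega_nH_{n+1}^2$.
\end{lemma}

\begin{proof}
For $\theta\in\cB$, let $G^{\theta,j}$ be the history $G$ with $j$ fresh gradients at $\theta$ prepended. Put $P_j(\theta,G)=\E U(G^{\theta,j})-V(\theta)$. Build $G(\theta)$ from the same $j$ gradients followed by an independent tail. Shifting a tail back by $j$ places multiplies its norm by $\beta^{j/2}$. Since $U$ and $DU$ are Lipschitz,
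\[
|P_j|+|D_\theta P_j|\le C\beta^{j/2}(1+|G|_\beta),\qquad |P_j(\theta,G)-P_j(\theta,G')|\le C\beta^{j/2}|G-G'|_\beta .
\]
Define $\chi(\theta,G)=\sum_{j\ge1}P_j(\pi\theta,G)$. Its size and its Lipschitz constant in $\theta$ are at most $C(1+|G|_\beta)$, and it is Lipschitz in $G$. Set
\[
\tilde\theta_n=\theta_n-\eta_n\chi(\theta_n,G^n),\qquad
\zeta_{n+1}=U(G^{n+1})+\chi(\theta_n,G^{n+1})-V(\pi\theta_n)-\chi(\theta_n,G^n).
\]
The identity $\E P_j(\theta,G^{\theta,1})=P_{j+1}(\theta,G)$ shows that $\E[\zeta_{n+1}\mid\cF_n]=0$. The three bounds follow from $H_n\le CH_{n+1}$. Moreover
\[
\tilde\theta_{n+1}-\tilde\theta_n=-\eta_n\bigl(V(\pi\theta_n)+\zeta_{n+1}\bigr)+\eta_n\chi(\theta_n,G^{n+1})-\eta_{n+1}\chi(\theta_{n+1},G^{n+1})+O(\eta_n\beta^{n/2}).
\]
For $\tilde\theta_n\in\cB$ this equals $-\eta_n(V(\tilde\theta_n)+\zeta_{n+1})+O(\omega_nH_{n+1}^2)$. Taylor's formula for $\Xi$ gives \eqref{eq:rec}.
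\end{proof}

At the truth, the noise of SGD has no component along a dead direction. The next lemma shows that an optimiser with $Q\ne0$ cannot share this property. Let $\zeta^\circ$ be the increment $\zeta_1$ when the parameter is frozen at $0$ and the initial history has the law of $G(0)$.

\begin{lemma}[Response forces noise]\label{lem:noise}
For every linear form $L$ on $\R^d$ and every $r\in L^4$,
\[
|L\Psi r|^2\le\|r\|^2\;\E(L\zeta^\circ)^2 .
\]
\end{lemma}

\begin{proof}
Since $V(0)=0$, we have $\zeta^\circ=\sum_{j\ge0}\bigl(\E[U(G^{1+j})\mid\cF_1]-\E[U(G^{1+j})\mid\cF_0]\bigr)$. Multiply by $\langle\xi_1,r(x_1)\rangle$, which is centred and independent of $\cF_0$. The variable $\xi_1$ enters $G^{1+j}$ only through its entry of index $j$, namely $-Df(x_1,0)^\top\xi_1$. Gaussian integration by parts gives
\[
\E\bigl[\zeta^\circ\langle\xi_1,r(x_1)\rangle\bigr]=\sum_{j\ge0}\E\bigl[U(G^{1+j})\langle\xi_1,r(x_1)\rangle\bigr]=-\Psi r .
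\]
Apply $L$ and Cauchy--Schwarz, as in the Cram\'er--Rao inequality.
\end{proof}

\section{The accelerated approach}

Put $\alpha_k=(k+1)/(2k)$. Call a connected component $\cC$ of $E\setminus\{0\}$ \emph{attracting} if it carries a smooth positive function $\rho$, homogeneous of degree one, with $D\rho(s)Q^\perp(s)>0$. For a single dead direction these are the half-lines on which $\kappa s^{k-1}>0$, with $\rho=|s|$. For $\dim E\ge2$ the condition is equivalent to asymptotic stability of $\dot s=-Q^\perp(s)$ \citep{Rosier92}.

\begin{theorem}[Trajectory rate and learning curve]\label{thm:fast}
Let $\cC$ be attracting and let $p_0<1$. The following hold for every $\theta_0$ close enough to $\theta^*$ with $s(\theta_0)\in\cC$.
\begin{enumerate}
\item[(a)] Let $\eta_n=\eta(n+1)^{-\alpha}$, with $\alpha_k<\alpha\le1$ and $\eta$ small enough. With probability at least $p_0$, the iterates converge to a point of $\Sigma$, and as $n\to\infty$,
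\[
\dist(\theta_n,\Sigma)\asymp T_n^{-1/(k-1)}.
\]
If $N=\R u$ with $|u|=1$, then on this event $|\theta_n-\theta^*|\sim\bigl((k-1)|\kappa|T_n\bigr)^{-1/(k-1)}$.
\item[(b)] There are $c,c',C>0$ such that, for every large even $n$, the schedule
\[
\eta_j=c\,n^{-\alpha_k}\quad(j\le n/2),\qquad \eta_{j+1}^{-1}=\eta_j^{-1}+c'\quad(j\ge n/2)
\]
gives $K(\theta_n)\le C/n$ with probability at least $p_0$.
\end{enumerate}
\end{theorem}

The order $1/n$ in (b) is that of Bayesian prediction. It is reached here by the last iterate of a one-pass method.

\subsection{Proof of Theorem~\ref{thm:fast}}

Work with the localised iteration and a non-increasing schedule with $\eta_0$ small. Constants may depend on $\theta_0$ unless stated otherwise. Put
\[
b_n=(1+T_n)^{1/(k-1)},\qquad \Delta=\sum_n(\eta_n^2b_n^2+\omega_nb_n),\qquad W_n=\rho(s_n)^{1-k},
\]
where the sum stops at the horizon in case (b). By Lemma~\ref{lem:fibre}, if $\cB$ is small then
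\[
\Lambda(t)=(k-1)\rho(s)^{-k}D\rho(s)\,q^\perp(t)\in[c_1,c_2]\qquad(s\in\cC),
\]
with $0<c_1\le c_2$ independent of $\theta_0$. By (H2), we may also choose an inner product on $\ran M$ and $c_0>0$ such that $|(I-\eta A)z|^2\le(1-2c_0\eta)|z|^2$ on $\cB$ for small $\eta$. We may assume $W_0\ge1$. Let $\nu$ be the first time at which one of the following fails:
\begin{equation}\label{eq:good}
\tilde\theta_n\in\tfrac12\cB,\qquad s_n\in\cC,\qquad \tfrac12(W_0+c_1T_n)\le W_n\le2(W_0+c_2T_n).
\end{equation}
For $n<\nu$ we have $|s_n|\asymp1/b_n$. Steps 1 and 2 show that $\nu=\infty$ outside an event of probability $C\Delta$.

\emph{Step 1 (the dead coordinates).} By \eqref{eq:moments} and Markov's inequality, $\eta_nb_nH_{n+1}$ stays below any given small constant for all $n$, outside an event of probability $C\Delta$. Discard that event. Then $\theta_n\in\cB$ and $|s_{n+1}-s_n|\le|s_n|/2$ for $n<\nu$. On the segment from $s_n$ to $s_{n+1}$, the first and second derivatives of $\rho^{1-k}$ are $O((1+T_n)b_n)$ and $O((1+T_n)b_n^2)$. So \eqref{eq:rec} gives
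\[
W_{n+1}=W_n+\eta_n\Lambda(t_n)+(1+T_n)\,d_{n+1}.
\]
Here $d_{n+1}$ is a martingale difference bounded by $C\eta_nb_nH_{n+1}$, plus a remainder bounded by $C(\eta_n^2b_n^2+\omega_nb_n)H_{n+1}^2$. By the Doob and Markov inequalities, the partial sums of $d_{n+1}$ up to time $\nu$ are all at most $\min(1,c_1)/4$ in size, outside an event of probability $C\Delta$. Summation by parts then gives
\[
\Bigl|W_n-W_0-\sum_{j<n}\eta_j\Lambda(t_j)\Bigr|\le\tfrac12(W_0+c_1T_n)\qquad(n\le\nu).
\]
So the last two conditions in \eqref{eq:good} still hold at $\nu$, if $\nu$ is finite.

\emph{Step 2 (confinement).} The total drift of $\tau_n$ before $\nu$ is at most
\[
C\sum_{n<\nu}\eta_n|s_n|^k\le C\sum_n\eta_n(W_0+c_1T_n)^{-k/(k-1)}\le C|s_0|,
\]
and $|s_n|\le C|s_0|$ for $n\le\nu$. These constants do not depend on $\theta_0$. The other increments of $\tau_n$ consist of a martingale difference bounded by $C\eta_nH_{n+1}$ and a remainder bounded by $C\omega_nH_{n+1}^4$. The increments of $|z_n|^2$ are bounded above by terms of the same two kinds. Outside an event of probability $C\Delta$, all partial sums of these terms are below any given small constant. If $\theta_0$ is close enough to $0$, the first condition in \eqref{eq:good} therefore cannot fail either. Hence $\nu=\infty$, and the localised iteration is the true one.

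\emph{Step 3 (the live coordinates).} Squaring \eqref{eq:rec} and using $2|z||e|\le c_0\eta|z|^2+|e|^2/(c_0\eta)$, we find for $n<\nu$ that
\begin{equation}\label{eq:z}
\E[|z_{n+1}|^2\mid\cF_n]\le(1-c_0\eta_n)|z_n|^2+C(\eta_n^2+\omega_n^2/\eta_n)H_n^4 .
\end{equation}

\emph{Step 4 (power schedules).} The series $\sum\eta_n^2b_n^2$ converges because $2\alpha-1>2(1-\alpha)/(k-1)$, which is the condition $\alpha>\alpha_k$. The remaining terms of $\Delta$ also converge, and $\Delta=O(\eta)$. Take $\eta$ small enough that the good event has probability at least $p_0$. On it, the series in Steps 1 and 2 converge almost surely, so $\tau_n$ converges.

The theorem of \citet{Robbins71} implies the following. If $Y_n,R_n\ge0$ are adapted, $\E[Y_{n+1}\mid\cF_n]\le(1-c\eta_n)Y_n+R_n$, $\sum\eta_n=\infty$ and $\sum R_n<\infty$ almost surely, then $Y_n\to0$ almost surely. As $n\to\infty$ we have $\omega_n=O(\eta_n^2)$ and $b_{n+1}/b_n=1+o(\eta_n)$. So \eqref{eq:z} allows us to take $Y_n=b_n^2|z_n|^21_{n<\nu}$, and $z_n=o(1/b_n)$. Also $\theta_n-\tilde\theta_n=o(1/b_n)$, since $\sum\eta_n^2b_n^2H_n^2$ has finite mean. Thus $\dist(\theta_n,\Sigma)\asymp|s_n|\asymp1/b_n$.

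If $N=\R u$, then $\Lambda(t_n)\to(k-1)|\kappa|$, and Kronecker's lemma gives $\sum_{j<n}(1+T_j)d_{j+1}=o(T_n)$. So $W_n\sim(k-1)|\kappa|T_n$. This proves (a).

\emph{Step 5 (the horizon schedule).} Take $c'=c_0/2$. Then $\eta_{j+1}\ge\eta_j(1-c_0\eta_j/2)$ and $\omega_j\le C\eta_j^2+\eta_j\beta^{j/2}$. Also $n\eta_0/2\le T_n\le n\eta_0$. For large $n$,
\[
\Delta\le Cn\eta_0^2(n\eta_0)^{2/(k-1)}+C\eta_0=Cc^{2k/(k-1)}+C\eta_0 .
\]
Fix $c$ small enough that the bad event has probability at most $(1-p_0)/2$ for large $n$. On the good event $|s_n|^{2k}\le CT_n^{-2k/(k-1)}\le C/n$.

By \eqref{eq:z}, the numbers $Z_j=\E[|z_j|^21_{j<\nu}]$ satisfy $Z_{j+1}\le(1-c_0\eta_j)Z_j+C(\eta_j^2+\eta_j\beta^j)$. The first half of the run gives $Z_{n/2}\le C\eta_0+C(1-c_0\eta_0)^{n/2}\le C\eta_0$. In the second half $\beta^j\le\eta_j$, and the bound $Z_j\le C'\eta_j$ propagates by induction when $C'$ is large. So $Z_n\le C/n$. Finally, Lemma~\ref{lem:fibre} gives $K(\theta_n)\le C(|s_n|^{2k}+|z_n|^2+\eta_n^2H_n^2)$, and Markov's inequality proves (b). \qed

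\subsection{The Fisher rate along the trajectory}

Let $\lambda_{\rm dead}(\theta)$ be the $(\rank F+1)$th largest eigenvalue of the Fisher matrix at $\theta$. For a single dead direction it is the eigenvalue that carries the KL order.

\begin{corollary}[The time exponents double]\label{cor:fisher}
Let $\dim E=1$ and $3/4<\alpha\le1$. Start Adam as in Theorem~\ref{thm:fast}(a), and start SGD near $\theta^*$ with its own coordinate $s$ non-zero. For small $\eta$, with probability at least $p_0$,
\begin{center}
\begin{tabular}{lcc}
\toprule
& $\dist(\theta_n,\Sigma)$ & $\lambda_{\rm dead}(\theta_n)$\\
\midrule
SGD & $\asymp T_n^{-1/(2k-2)}$ & $\asymp T_n^{-1}$\\
Adam & $\asymp T_n^{-1/(k-1)}$ & $\asymp T_n^{-2}$\\
\bottomrule
\end{tabular}
\end{center}
\end{corollary}

\begin{proof}
Steps 1--4 use only the form of $q$ given by Lemma~\ref{lem:fibre}. For SGD, the leading term of $q^\perp$ is a positive multiple of $s^{2k-1}$, so those steps apply with $2k-1$ in place of $k$. This gives the first column.

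On $\Gamma$, hypothesis (H3) gives $r_\gamma=\tilde s^k\tilde a(\gamma)$, where $\tilde s$ is a coordinate cutting out $\Sigma$ and $\tilde a(0)\ne0$. The derivative of $r$ along $T_\gamma\Gamma$ therefore has norm $\asymp|\tilde s|^{k-1}$, and its range is orthogonal to $\ran J$. Along the complement $\ran M$, the derivative is close to $J$, which is injective there. By the min--max principle, $\lambda_{\rm dead}(\gamma)^{1/2}\asymp\dist(\gamma,\Sigma)^{k-1}$.

Since $\alpha>3/4$, the Robbins--Siegmund argument of Step~4 works with the weight $1+T_n$ in place of $b_n$. So $z_n$ and $\theta_n-\tilde\theta_n$ are $o(1/T_n)$. By Lemma~\ref{lem:fibre}, $\theta_n$ is then within $o(|s_n|^{k-1})$ of $\Gamma$, for either optimiser. Singular values are Lipschitz in $\theta$, which gives the second column.
\end{proof}

In both rows $\lambda_{\rm dead}\asymp\dist^{2(k-1)}$. The exponent of \citet{Shirodkar26} can thus be read along these Adam trajectories, with no assumption of equivariance or of alignment.

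\section{Inconsistency}\label{sec:fail}

\begin{theorem}[The truth is not a limit]\label{thm:fail}
Let $\eta_n=\eta(n+1)^{-\alpha}$ with any $\eta>0$. Suppose that one of the following holds.
\begin{enumerate}
\item[(a)] Some linear form $\ell$ on $E$ has $\ell(Q^\perp(s))>0$ for all $s\ne0$, and $1/2<\alpha\le\alpha_k$. For a single dead direction the first condition means that $k$ is even and $\kappa\ne0$.
\item[(b)] There is a single dead direction, $k$ is odd, $\kappa<0$, and $1/2<\alpha\le1$.
\end{enumerate}
Then $\theta^*$ has a neighbourhood $\Sigma_0$ in $\Sigma$ such that, from every initial point,
\[
\Prob\bigl(\theta_n\text{ converges to a point of }\Sigma_0\bigr)=0 .
\]
\end{theorem}

For a single dead direction of even order, Theorem~\ref{thm:fast}(a) shows that the threshold $\alpha_k$ is exact.

\subsection{Proof of Theorem~\ref{thm:fail}}

Let $\Sigma_0$ be the part of $\Sigma$ in the interior of $\cB$, whose radius $\varrho_0$ is fixed below. A trajectory converging to a point of $\Sigma_0$ stays in $\cB$ from some time on. Restart at each possible value of that time. It then suffices to treat the localised iteration, from a fixed parameter and a fixed history.

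Put $\sigma_n=n^{1/2-\alpha}$, which is comparable to $(\sum_{j\ge n}\eta_j^2)^{1/2}$. By \eqref{eq:moments} and the Borel--Cantelli lemma, $H_n$ almost surely grows more slowly than every power of $n$. As $\omega_n=O(n^{-2\alpha})$ and $\alpha>1/2$, it follows that
\begin{equation}\label{eq:errors}
\sum_{j\ge n}\omega_jH_{j+1}^2=o(\sigma_n)\quad\text{almost surely}.
\end{equation}

\emph{Step 1 (a one-sided recursion).} In case (a), put $Y_n=\ell(s_n)$ and $\iota_n=1$. In case (b), put $\ell(s)=s$, $Y_n=-|s_n|$ and $\iota_n=-\sgn s_n$, with $\sgn0=1$. Define the martingale $S$ by
\[
S_{n+1}-S_n=\eta_n\iota_nL_n\zeta_{n+1},\qquad L_n=\ell\circ Ds(\pi\tilde\theta_n).
\]
It converges, because $\sum\eta_n^2<\infty$. In both cases $Y_n=\iota_n\ell(s_n)$ and $Y_{n+1}\le\iota_n\ell(s_{n+1})$. For small $\varrho_0$, Lemma~\ref{lem:fibre} gives $\iota_n\ell(q^\perp(t_n))\ge c|Y_n|^k$. So whenever $\tilde\theta_n\in\cB$,
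\begin{equation}\label{eq:onesided}
Y_{n+1}\le Y_n-c\eta_n|Y_n|^k-(S_{n+1}-S_n)+C\omega_nH_{n+1}^2 .
\end{equation}

\emph{Step 2 (the noise is non-degenerate).} Let $L=\ell\circ Ds(0)$. Then $L\Psi a(s)=\ell(Q^\perp(s))\ne0$ for $s\ne0$. By Lemma~\ref{lem:noise}, $\varsigma^2=\E(L\zeta^\circ)^2>0$.

Condition on $\cF_l$. Couple the iteration to the process frozen at $0$, using the same samples after time $l$ and an independent stationary history before it. At time $n\ge l$ the two histories differ by at most $C(\varrho_0+\beta^{(n-l)/2}H_l)$ in conditional $L^2$. The Lipschitz bounds on $U$ and $\chi$, and $|L_n-L|\le C\varrho_0$, give
\[
\E[(L_n\zeta_{n+1})^2\mid\cF_l]^{1/2}\ge\varsigma-C\bigl(\varrho_0+\beta^{(n-l)/2}H_l\bigr),
\]
with $C$ independent of $\varrho_0$. Fix $\varrho_0$ so that $C\varrho_0\le\varsigma/2$.

\emph{Step 3 (large excursions have positive probability).} We claim that for each $b>0$ there is $c_b>0$ such that, for large $n$,
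\begin{equation}\label{eq:excursion}
\Prob(S_\infty-S_n>b\sigma_n\mid\cF_n)\ge c_b\qquad\text{on }\{H_n\le n^{1/8}\}.
\end{equation}
Divide $[n,\infty)$ into $j$ windows of length $\lfloor n/j\rfloor$ and a final infinite window. Consider a window starting at a time $l$ with $H_l\le n^{1/8}$, and let $\sigma^2$ be the sum of its squared step sizes. Given $\cF_l$, the increment $X$ of $S$ over the window has mean zero. Step~2 gives $\E X^2\ge c\sigma^2$, since only the first $O(\log n)$ steps are lost. Burkholder's inequality and \eqref{eq:moments} give $\E X^4\le C\sigma^4$. These constants do not depend on $j$, once $n$ is large in terms of $j$.

By H\"older's inequality, $\E X_+=\frac12\E|X|\ge c\sigma$. The Paley--Zygmund inequality then gives $X\ge c\sigma$ with conditional probability at least $c$. With conditional probability $1-o(1)$, the bound $H\le n^{1/8}$ holds again at the end of a finite window. So with probability at least $(c/2)^{j+1}$ every window gains, and the total is at least $c\sqrt j\,\sigma_n$. A large $j$ gives \eqref{eq:excursion}.

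\emph{Step 4 (convergence brings $Y$ to the noise scale).} Let $\Omega_l$ be the event that $Y_n\to0$ and that, for all $n\ge l$, we have $\tilde\theta_n\in\cB$ and the error terms of \eqref{eq:onesided} from time $n$ on sum to at most $\sigma_n$. By \eqref{eq:errors}, it suffices to show that each $\Omega_l$ is null. We claim that $\liminf_nY_n/\sigma_n<\infty$ almost surely on $\Omega_l$. In case (b) this is clear, since $Y_n\le0$.

In case (a), put $O_n=\sigma_n+\max_{n\le j\le2n}|S_j-S_n|$. Doob's inequality gives $\E O_n\le C\sigma_n$, so $\liminf O_n/\sigma_n<\infty$ by Fatou's lemma. Fix $n\ge l$. For $n\le j\le2n$, let $\bar Y_j$ be $Y_j+S_j-S_n$ minus the error terms accumulated since time $n$. Then
\[
|\bar Y_j-Y_j|\le O_n,\qquad \bar Y_{j+1}\le\bar Y_j-c\eta_j|Y_j|^k .
\]
Suppose that $\bar Y_{2n}\ge2O_n$. As $\bar Y$ is non-increasing, $Y_j\ge\bar Y_j/2>0$ throughout the window. By convexity, $\bar Y_{j+1}^{1-k}\ge\bar Y_j^{1-k}+c\eta_j$. Hence $\bar Y_{2n}\le Cn^{-(1-\alpha)/(k-1)}\le C\sigma_n$, where the last step uses $\alpha\le\alpha_k$. In either case $Y_{2n}\le3O_n+C\sigma_n$, which proves the claim.

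\emph{Step 5 (conclusion).} On $\Omega_l$, summing \eqref{eq:onesided} from $n\ge l$ to infinity gives $S_\infty-S_n\le Y_n+\sigma_n$. By \eqref{eq:excursion}, at every large time with $Y_n\le b\sigma_n$ and $H_n\le n^{1/8}$,
\[
\Prob(\Omega_l\mid\cF_n)\le1-c_{b+1}.
\]
By Step~4, almost every path in $\Omega_l$ has infinitely many such times for some integer $b$. But L\'evy's zero--one law gives $\Prob(\Omega_l\mid\cF_n)\to1$ almost surely on $\Omega_l$. So $\Omega_l$ is null. \qed

\section{Instantiations}

\subsection{Worked example: one landscape, two outcomes}

Let $X_1,X_2$ be independent standard normal inputs, $X_3=(X_1+X_2)/\sqrt2$, and $\He_3(X)=X^3-3X$. For $\theta=(\vartheta_1,\vartheta_2,\vartheta_3)$, $k\ge2$ and teacher $\theta^*=0$, consider
\[
f_\pm=\vartheta_1X_1+\vartheta_2X_2+\vartheta_3X_3\pm\vartheta_3^k\,\He_3(X_3).
\]
The two models have the same Fisher matrix at every $\theta$. They also have the same convex loss per observation,
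\[
K=\tfrac12\bigl(\vartheta_1+\vartheta_3/\sqrt2\bigr)^2+\tfrac12\bigl(\vartheta_2+\vartheta_3/\sqrt2\bigr)^2+3\vartheta_3^{2k}.
\]
So they share their gradient flow and their learning coefficient.

\begin{corollary}\label{cor:twins}
Let $k$ be odd. The following hold for all admissible $\beta_1,\beta_2,\epsilon$ and every batch size.
\begin{enumerate}
\item[(a)] On $f_-$, Adam attains $K(\theta_n)=O(1/n)$ in the sense of Theorem~\ref{thm:fast}(b), from almost every initial point near $0$.
\item[(b)] On $f_+$, almost surely $K(\theta_n)\not\to0$, for every initial point and every schedule $\eta(n+1)^{-\alpha}$ with $1/2<\alpha\le1$.
\end{enumerate}
For even $k$, the conclusion of (b) holds on both models when $1/2<\alpha\le\alpha_k$.
\end{corollary}

\begin{proof}
The kernel and the valley are the line through $u=(-\frac12,-\frac12,\frac1{\sqrt2})$, and $a(u)=\pm2^{-k/2}\He_3(X_3)$. With batch size $B$, each score $h_i=X_i$ is a standard Gaussian vector in $\R^B$. So the three weight functions equal one function $w$. Let $\rho_{ij}$ be the correlation of $X_i$ and $X_j$. Entry by entry,
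\[
\E[X_j\mid X_i]=\rho_{ij}X_i,\qquad \E[\He_3(X_3)\mid X_i]=\rho_{i3}^3\He_3(X_i).
\]
By \eqref{eq:psi} and the first identity, $M$ is a positive multiple of $F$. So (H2) holds and $\Pi$ is orthogonal. By the second identity, $(\Psi\He_3(X_3))_i=\mu_3\rho_{i3}^3$, where for a standard Gaussian $Z\in\R^B$,
\[
\mu_3=\E\Bigl[w(|Z|)\sum_{b\le B}(Z_b^4-3Z_b^2)\Bigr]=\frac3{B+2}\,\E\bigl[w(|Z|)\,|Z|^2(|Z|^2-B-2)\bigr].
\]
Since $\E|Z|^4=B(B+2)$, we may subtract the constant $w(\sqrt{B+2})$ from $w$ in the last expectation. The integrand is then almost surely negative, because $w$ is strictly decreasing. So $\mu_3<0$, and
\[
\kappa_\pm=\pm2^{-k/2}\mu_3\sum_iu_i\rho_{i3}^3=\pm2^{-(k+3)/2}\mu_3 .
\]
Thus $\kappa_->0>\kappa_+$. Apply Theorems~\ref{thm:fast} and~\ref{thm:fail}, and note that $K(\theta_n)\to0$ forces $\theta_n\to0$.
\end{proof}

The residual unit $\vartheta_1X_1+\vartheta_2X_2+\tanh(\vartheta_3X_3)$ has the same scores and order $k=3$. Its leading residual is one third of that of $f_-$, so (a) applies to it too.

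\subsection{Worked example: a quadratic network with a redundant unit}

Let $x\sim\mathcal N(0,I_3)$ and $f(x,W)=|W^\top x|^2$ with $W\in\R^{3\times3}$. This is a network of three quadratic units, the model of overparameterised phase retrieval. Put $e=(1,1,1)/\sqrt3$ and take the rank-two teacher $W^*=P=I-ee^\top$.

The true set $\Sigma=\{WW^\top=P\}$ is a gauge orbit, with tangent space $\{P\Omega:\Omega\text{ skew}\}$. The scores $h_{ij}=2x_i(Px)_j$ span the quadratic forms that vanish at $e$. So there is a single transverse dead direction, $u=ee^\top$. The quadratic forms orthogonal to the scores are the multiples of $x^\top Sx$, where $S=ee^\top-P/4$. On the valley, $r_W=|W^\top e|^2\,x^\top Sx$ and $|W^\top e|\le\dist(W,\Sigma)$. Hence (H0) and (H3) hold, with $k=2$ and $a(u)=x^\top Sx$.

Write $h_{ij}=\sqrt{8/3}\,XY$, where $X=x_i$ and $Y$ are standard normal with correlation $\rho_{ij}$. This correlation is $2/\sqrt6$ for $i=j$ and $-1/\sqrt6$ otherwise. The variances $\|h_{ij}\|^2=\frac83(1+2\rho_{ij}^2)$ are $56/9$ and $32/9$. Apply the Gaussian identity $\E[\phi\,x^\top Sx]=\tr S\,\E\phi+\E\tr(S\nabla^2\phi)$ to $\phi=X^3Y^3$. With $\rho=\rho_{ij}$, it gives
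\[
\E[X^3Y^3a(u)]=\tfrac12(9\rho+6\rho^3)+3\rho-\tfrac92\rho(1+2\rho^2)-\tfrac92\rho=-\tfrac32\rho(1+4\rho^2).
\]
The array $(D_{ij})$ is a combination of $I$ and $ee^\top$, so $u$ is $\mathsf D$-orthogonal to every $P\Omega$. By \eqref{eq:kappa}, the limit of $\kappa/(1-\beta_2)$ is a positive multiple of
\[
\frac{11}{\sqrt{56}\,(\sqrt{56}+3\epsilon)}-\frac5{\sqrt{32}\,(\sqrt{32}+3\epsilon)} .
\]
This is positive for every $\epsilon$, because the ratio of the denominators is at most $7/4<11/5$.

So for $\beta_2$ close to $1$ and $1/2<\alpha\le3/4$, there is an open set of global minimisers to which Adam converges with probability zero. For $\alpha>3/4$, from the attracting side, it approaches $\Sigma$ at the rate $1/T_n$, against $1/\sqrt{T_n}$ for SGD.

\part{Scope, open problems and discussion}

\section{Applicability conditions}

\paragraph{Noise.} The labels carry Gaussian noise and the model is well specified. Symmetry of the noise is what makes the mean field vanish on $\Sigma$. We do not treat cross-entropy, where the gradient at the truth is usually skewed.

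\paragraph{Alignment.} Hypothesis (H0) excludes dead directions that are coordinate axes. These include the canonically aligned configurations of \citet{Shirodkar26}.

\paragraph{Asymptotic regime.} The rate statements are local and asymptotic, and $\kappa$ carries the small factor $1-\beta_2$. Balancing $\kappa t^k$ against $t^{2k-1}$ suggests that the modifier takes over at distances of order $(1-\beta_2)^{1/(k-1)}$, and that a repelled trajectory settles at that scale. This last estimate is a heuristic: we have not proved expansions that are uniform in $\beta_2$.

\section{What remains open}

\paragraph{Crossings.} Theorem~\ref{thm:modifier} applies where several sheets of $\Sigma$ meet, but the trajectory theorems need (H3).

\paragraph{Several dead directions.} When $\dim E\ge2$, the field $Q^\perp$ need be neither attracting nor one-sided. Corollary~\ref{cor:index} concerns the averaged flow, and does not decide the fate of the noisy iterates in that case.

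\paragraph{Matrix optimisers.} Theorem~\ref{thm:modifier} reduces the same question for Muon to the evaluation of $\Psi$ and a check of (H2). We have evaluated $\Psi$ only for Adam.

\section{Discussion}

\paragraph{For singular learning theory.} The KL order sets the exponents of an Adam run, as it does for gradient flow. But the loss and the Fisher metric do not determine whether the run reaches the truth. By Corollary~\ref{cor:twins}, no invariant computed from those two objects can do so. The missing quantity is a higher moment, which pairs the cubed scores with the residual.

\paragraph{For optimiser design.} Gauge equivariance does not remove the modifier, since the first example has no gauge symmetry. Full orthogonal equivariance does. So does a preconditioner that is independent of the gradient it multiplies, as proposed by \citet{Zhou19}, because the mean field is then a matrix times $\nabla K$. Either change also gives up the acceleration described here, which comes from the same term as the inconsistency.

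\end{document}
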